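# How Much Can Elementary Sets Overlap?

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximal loops of a logic program partition its atoms. The maximal elementary sets of Gebser, Lee and Lierler do not, and we ask how many of them can share an atom. We show that, for rules of bounded length, this number is bounded by a function of the size $\ell$ of the largest elementary set containing the atom, however large the program is. For nondisjunctive programs with at most $b$ positive body atoms per rule, the worst case lies between $(2b-1)^{\ell-1}$ and $(e(2b-1))^{\ell-1}$. For disjunctive programs with at most $r$ head and positive body atoms per rule, it is $2^{\Theta(\ell\log\ell)}$ for every fixed $r\ge3$. For fixed $b$ or $r$, and given $\ell$, the sets can be listed in time $2^{O(\ell)}$ or $2^{O(\ell\log\ell)}$, respectively, times a polynomial. Thus, when both rule length and the size of elementary sets are bounded, the loop formulas of all elementary sets have linear total size, even if there are exponentially many loops.

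## 1 Introduction

The theorem of Lin and Zhao (2004) turns a nondisjunctive program into a propositional theory by adding one formula for each loop. Gebser and Schaub (2005) found that the formulas of "elementary" loops are enough. Gebser, Lee and Lierler (2006) recast these loops as elementary sets, covered disjunctive programs, and connected maximal elementary sets with minimal unfounded sets.

One property of loops is lost in this refinement. Two loops with a common atom have a union that is again a loop. So each atom lies in exactly one maximal loop, and a program whose loops are small has few loops. Maximal elementary sets, in contrast, may overlap. For a program with $n$ atoms whose elementary sets have at most $\ell$ atoms, the evident bound on their number, and on the number of tests needed to find them, is $O(n^\ell)$.

We show that a quantitative form of the lost property survives when rules are short: an atom that lies in many elementary sets must lie in a large one. This replaces $n^\ell$ with $2^{O(\ell)}n$ for nondisjunctive programs, and with $2^{O(\ell\log\ell)}n$ for disjunctive programs. Both exponents are optimal up to a constant factor. In particular, disjunction permits strictly more overlap, already with three atoms per rule. No such difference exists for loops, which depend only on the dependency graph. We also give listing algorithms whose exponents are of the same order. Proofs are collected in Section 6.

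## 2 Nondisjunctive Programs

### Review of Elementary Sets: Nondisjunctive Case

A *nondisjunctive program* $\Pi$ is a finite set of rules

$$A\leftarrow B,F \tag{1}$$

where the head $A$ consists of one atom, $B$ is a set of atoms, and $F$ is a list of negated atoms. We write $\|\Pi\|$ for its size. Elementary sets do not depend on $F$. Accordingly, "body" will mean $B$, and the *atoms of a rule* will be those of $A\cup B$. All sets of atoms below consist of atoms occurring in $\Pi$.

The *dependency graph* has edges from $A$ to $B$ for every rule (1). A *loop* is a nonempty set that induces a strongly connected subgraph.

A *cut* of a set $Y$ is an ordered partition $(Z,W)$ of $Y$ into two nonempty sets. Rule (1) *crosses* this cut if

$$\emptyset\ne A\cap Y\subseteq Z\qquad\text{and}\qquad \emptyset\ne B\cap Y\subseteq W. \tag{2}$$

When some rule does so, $Z$ is *outbound* in $Y$. A nonempty set is *elementary* if each of its cuts is crossed. It is *maximal* if no elementary set properly contains it. Singletons are elementary, and elementary sets are loops.

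The *loop formula* $\mathit{LF}_\Pi(Y)$ says that the conjunction of $Y$ implies the disjunction of the formulas

$$B\wedge F\wedge\textstyle\bigwedge_{a\in A\setminus Y}\neg a$$

over all rules (1) with $A\cap Y\neq\emptyset$ and $B\cap Y=\emptyset$.

**Theorem 1** (Gebser, Lee and Lierler 2006). *A model of $\Pi$ is stable iff it satisfies $\mathit{LF}_\Pi(Y)$ for every elementary set $Y$.*

The following program is adapted from their paper:

$$p\leftarrow a,c\qquad a\leftarrow p\qquad c\leftarrow p .$$

Its maximal elementary sets are $\{p,a\}$ and $\{p,c\}$. Their union is a loop, but $\{p,a\}$ is not outbound in it.

Elementary sets can be far smaller than loops. Take an undirected graph of maximum degree three, and give each vertex one rule whose body consists of its neighbors. All connected sets of vertices are loops, and there may be exponentially many. Only vertices and edges are elementary, because an edge is not outbound in any larger set.

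### Overlap of Elementary Sets for Nondisjunctive Programs

In the first example, the union fails to be elementary because a rule needed for $\{p,a\}$ also mentions $c$. Such interference is the only obstacle.

A *witness* for $Y$ is a set of rules of $\Pi$ that together cross all cuts of $Y$. Its *fringe* consists of the atoms of these rules that are outside $Y$. A set $R$ *isolates* an elementary set $Y$ if $Y\subseteq R$ and some witness for $Y$ has a fringe disjoint from $R$.

**Proposition 1.** *If $R$ isolates several elementary sets that all contain an atom $p$, then their union is elementary.*

A set with a small fringe has a fair chance of being isolated by a random $R$, and this leads to a counting principle. For an integer $d\geq0$, let

$$\gamma_d=\frac{(d+1)^{d+1}}{d^{\,d}}<e(d+1),\qquad\text{with }\gamma_0=1 .$$

**Proposition 2.** *Assume that every elementary set $Y$ containing $p$ has a witness whose fringe has at most $d(|Y|-1)$ atoms. Then*

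$$\sum_Y\gamma_d^{\,1-|Y|}\le1,$$

*where $Y$ ranges over the maximal elementary sets containing $p$. If these sets have at most $\ell$ atoms each, then there are at most $\gamma_d^{\ell-1}$ of them, and $p$ lies in at most $(\gamma_d+1)^{\ell-1}$ elementary sets.*

Small witnesses come from the bottom-up construction of the elementary subgraph in (Gebser, Lee and Lierler 2006), which we use in the following form. Begin with the partition of $R$ into singletons. Rule (1) gives an arc from a part $K$ to another part $K'$ if $A\subseteq K$ and $\emptyset\ne B\cap R\subseteq K'$. While there is a directed cycle, merge its parts and recompute the arcs. We call the final parts the *blocks* of $R$. They can be computed in polynomial time.

**Proposition 3.** *For any nondisjunctive program and any set $R$ of atoms:*

*(a) every block $K$ of $R$ has a witness of at most $2(|K|-1)$ rules whose fringe is disjoint from $R$;*

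*(b) every elementary set isolated by $R$ is contained in one block.*

**Theorem 2.** *Let $\Pi$ be a nondisjunctive program with $|B|\le b$ in every rule, where $b\geq1$. If every elementary set containing $p$ has at most $\ell$ atoms, then $p$ lies in at most $\gamma_{2b-2}^{\ell-1}$ maximal elementary sets, and in at most $(\gamma_{2b-2}+1)^{\ell-1}$ elementary sets.*

For $b=1$ these are the bounds $1$ and $2^{\ell-1}$ that hold for loops. The number of rules in which an atom occurs is not restricted.

The hypothesis must concern all elementary sets containing $p$, and not only those being counted. The rules $p\leftarrow a_i$ and $a_i\leftarrow p$ put $p$ into arbitrarily many elementary pairs, but then the union of these pairs is elementary too.

The base $\gamma_{2b-2}<e(2b-1)$ is optimal up to the factor $e$.

**Theorem 3.** *For all $b\ge1$ and $\ell\ge2$, there is a nondisjunctive program with $1+(2b-1)(\ell-1)$ atoms and $|B|\le b$ in every rule such that all elementary sets have at most $\ell$ atoms, and some atom lies in $(2b)^{\ell-1}$ elementary sets, of which $(2b-1)^{\ell-1}$ are maximal.*

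Hence neither $b$ nor $\ell$ alone limits the overlap.

### Listing Elementary Sets: Nondisjunctive Case

The *listing problem* has as input a program $\Pi$, an atom $p$, and an integer $\ell\ge2$. An algorithm must either list all elementary sets that contain $p$ and have at most $\ell$ atoms, or correctly report that $p$ lies in a larger one. When $\ell$ is a valid size bound, it therefore lists all elementary sets containing $p$.

**Theorem 4.** *For nondisjunctive programs with $|B|\le b$ in every rule, where $b\geq1$, the listing problem can be solved deterministically in time $2^{O(b\ell)}\|\Pi\|^{O(1)}$.*

**Corollary 1.** *Fix $b$, and let $\Pi$ be such a program whose elementary sets have at most $\ell$ atoms. The loop formulas in Theorem 1 have total size $2^{O(\ell)}\|\Pi\|$. Given $\ell$, they can be produced in time $2^{O(\ell)}\|\Pi\|^{O(1)}$.*

This translation uses no new atoms. It has linear size for constant $\ell$, and polynomial size for $\ell=O(\log\|\Pi\|)$.

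## 3 Disjunctive Programs

### Review of Elementary Sets: Disjunctive Case

In a *disjunctive program*, the head $A$ of (1) is any finite set of atoms, written $a_1;\dots;a_m$, and $F$ may contain double negations. Condition (2) is then the outboundness condition that Gebser, Lee and Lierler give for disjunctive programs, and they state Theorem 1 in this generality.

The definitions of a witness, a fringe and isolation are unchanged. Propositions 1 and 2 hold for disjunctive programs as well. The *width* of a program is the largest value of $|A\cup B|$ among its rules.

### Overlap of Elementary Sets for Disjunctive Programs

Proposition 3 is no longer available, but a weaker estimate of the fringe still gives a bound independent of the size of the program.

**Theorem 5.** *Let $\Pi$ be a disjunctive program of width at most $r$, where $r\ge3$. If every elementary set containing $p$ has at most $\ell$ atoms, then $p$ lies in at most $(15\,r\,\ell^{\,r-2})^{\ell-1}$ elementary sets.*

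For fixed $r$ this is $2^{O(\ell\log\ell)}$. The logarithm cannot be removed.

**Theorem 6.** *There is a constant $c>0$ such that, for every sufficiently large $\ell$, some negation-free disjunctive program of width $3$ has the following properties: all its elementary sets have at most $\ell$ atoms, and some atom lies in at least $2^{c\ell\log\ell}$ maximal elementary sets.*

The difficulty is to keep all elementary sets small. Leaving an atom out of $Y$ can make condition (2) easier to satisfy, so a restriction imposed by auxiliary atoms can often be evaded by omitting them. We build a gadget whose restriction cannot be evaded by any set containing seven designated atoms. We then arrange copies of it in a tree, so that a set can escape the restrictions only at a vanishing fraction of the leaves.

This construction needs several atoms of an elementary set in some head, and also in some body.

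**Proposition 4.** *Let $\Pi$ have width at most $r$, where $r\geq 2$. Assume that $|A\cap Y|\le1$ for all rules and all elementary sets $Y$, or that $|B\cap Y|\le1$ for all rules and all elementary sets $Y$. Then Proposition 2 applies with $d=2r-4$.*

The first alternative defines the head-elementary-loop-free programs (Gebser, Lee and Lierler 2011), which include the head-cycle-free ones. At fixed width, their overlap is thus $2^{O(\ell)}$.

### Listing Elementary Sets: Disjunctive Case

Recognizing an elementary set of a disjunctive program is coNP-complete (Gebser, Lee and Lierler 2006). In place of blocks, we use paths that leave a set and return to it.

An *ear* of a set $C$ is a sequence $\rho_0,v_1,\rho_1,\dots,v_k,\rho_k$, with $k\ge1$, of rules $\rho_i$ and distinct *inner atoms* $v_i\notin C$, subject to the following condition. After all atoms outside $C\cup\{v_1,\dots,v_k\}$ are erased, the heads and bodies of the rules read

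$$S\leftarrow v_1,\quad v_1\leftarrow v_2,\quad\dots,\quad v_k\leftarrow T$$

for some nonempty $S,T\subseteq C$. The pair $(S,T)$ is the *type* of the ear. A type *fits* a cut $(Z,W)$ of $C$ if $S\subseteq Z$ and $T\subseteq W$.

**Proposition 5.** *Let $C$ be a nonempty proper subset of an elementary set $Y$ of a disjunctive program.*

*(a) $C$ has an ear whose inner atoms belong to $Y$.*

*(b) For every cut of $C$ that no rule crosses, $C$ has such an ear whose type fits the cut.*

**Theorem 7.** *For disjunctive programs of width at most $r$, where $r\geq3$, the listing problem can be solved deterministically in time $2^{O(r\ell\log\ell)}\|\Pi\|^{O(1)}$.*

Consequently, Corollary 1 holds for disjunctive programs of fixed width, with $2^{O(\ell\log\ell)}$ in place of $2^{O(\ell)}$.

## 4 Comparison

The closest work is that of Gebser, Lee and Lierler (2006; 2011), who characterize elementary sets and determine the complexity of recognizing one. Ji et al. (2014) and Ji, Wan and Xiao (2015) study the computation of elementary loops, of the narrower class of proper loops, and of tractable relaxations of both. We know of no earlier bound on the overlap that is independent of the size of the program, and of no earlier listing algorithm whose polynomial degree is independent of $\ell$.

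Lifschitz and Razborov (2006) show, under a complexity assumption, that equivalent propositional formulas without new atoms cannot always have polynomial size. Corollary 1 restricts where this can happen: with bounded bodies, a nondisjunctive family of examples needs elementary sets of superlogarithmic size. The size of the largest loop has also been used as a parameter, for instance by Fandinno and Hecher (2020). The graph example in Section 2 shows that it can be unbounded while $b=3$ and $\ell=2$.

Several tools are borrowed:

- Witnesses appear in (Fassetti and Palopoli 2010).
- The merging procedure is the elementary subgraph construction, and Allamigeon (2014) uses a similar one for directed hypergraphs. The count $2(|K|-1)$ is the classical one for minimally strongly connected digraphs, and ears are modeled on their counterparts in digraphs.
- The displayed inequality of Proposition 2 is, given Proposition 1, an instance of Tuza's (1987) inequality for set pairs.
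- The algorithms use random separation (Cai, Chan and Chan 2006), made deterministic by the universal sets of Naor, Schulman and Srinivasan (1995).

## 5 Conclusion

For rules of bounded length, the overlap of maximal elementary sets is controlled by their size $\ell$. Its worst case is $2^{\Theta(\ell)}$ for nondisjunctive programs with any fixed body bound $b\ge2$, and $2^{\Theta(\ell\log\ell)}$ for disjunctive programs of any fixed width $r\ge3$. Given $\ell$, the sets can be listed with exponents of the same order.

We have not closed the factor $e$ between the bases in Theorems 2 and 3, nor determined how the constant in the disjunctive exponent depends on $r$. Also, the algorithms do not certify that $\ell$ is a valid size bound.

## 6 Proofs

### Counting

The first two proofs apply to disjunctive programs.

**Proof of Proposition 1.** Let $U$ be the union, and $(Z,W)$ a cut of $U$. Some atom lies on the side opposite to $p$, and it belongs to one of the given sets, $Y$. Then $(Z\cap Y,W\cap Y)$ is a cut of $Y$. It is crossed by a rule with no atom in $R\setminus Y$. Since $U\subseteq R$, this rule crosses $(Z,W)$. ∎

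**Proof of Proposition 2.** Write $\gamma=\gamma_d$. Let $R$ contain $p$, and each other atom independently with probability $q=1/(d+1)$. An elementary set $Y$ containing $p$ is isolated with probability at least

$$\bigl(q(1-q)^d\bigr)^{|Y|-1}=\gamma^{1-|Y|}.$$

Let $U$ be the union of the isolated elementary sets containing $p$, one of which is $\{p\}$. By Proposition 1, $U$ is elementary. An isolated maximal set containing $p$ must therefore equal $U$. So the isolation events of these maximal sets are disjoint, which gives the inequality and the first bound.

If $|U|\le\ell$, then the sum of $\gamma^{|Y|-1}$ over the isolated sets containing $p$ is at most

$$\sum_{p\in Y\subseteq U}\gamma^{|Y|-1}\le(\gamma+1)^{\ell-1}.$$

Every elementary set containing $p$ contributes at least $1$ to the expectation of that sum. This gives the second bound. ∎

**Proof of Proposition 3.** (a) We show that the claim holds for all parts throughout the construction. A singleton has the empty witness.

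Suppose that a cycle of $t\ge2$ parts is merged into $K$. Take their witnesses together with one rule for each arc of the cycle. None of these rules has an atom in $R\setminus K$, and their number is at most $2(|K|-t)+t\le2(|K|-1)$. A cut of $K$ that splits one of the old parts is crossed by the witness of that part, since its fringe avoids $R$. For any other cut $(Z,W)$, some arc of the cycle goes from $Z$ to $W$, and its rule crosses the cut.

(b) Suppose that an isolated set $Y$ meets at least two blocks. For each such block $K'$, the cut $(Y\setminus K',Y\cap K')$ is crossed by a rule with no atom in $R\setminus Y$. This rule gives an arc into $K'$ from another block meeting $Y$. These arcs contain a cycle, although the construction has ended. ∎

**Proof of Theorem 2.** An elementary set $Y$ isolates itself. By Proposition 3 with $R=Y$, it has a witness of at most $2(|Y|-1)$ rules. Discard any rule that crosses no cut of $Y$. Each remaining rule has its head and at least one body atom in $Y$, so it adds at most $b-1$ atoms to the fringe. Apply Proposition 2 with $d=2b-2$. ∎

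**Proof of Theorem 3.** Consider the rules

$$p\leftarrow a_i,c_1,\dots,c_{b-1}\qquad a_i\leftarrow p,\{a_h:h\ne i\}\qquad c_j\leftarrow p$$

where $1\le i,h\le b$ and $1\le j<b$. The $2b-1$ pairs $\{p,a_i\}$ and $\{p,c_j\}$ are elementary.

A non-singleton elementary set containing $c_j$ must contain $p$. Neither $\{p,c_j\}$ nor a pair $\{a_i,a_h\}$ is outbound in a larger set. So no elementary set has more than two atoms.

Now take $\ell-1$ copies of this program that share only $p$. An elementary set without $p$ lies in one copy, since otherwise a cut separating its copies is not crossed.

A set $Y$ containing $p$ is elementary iff its intersection with every copy is. Indeed, if all these intersections are elementary, then $Y$ isolates them and Proposition 1 applies. If one has an uncrossed cut, placing the rest of $Y$ on the side of $p$ gives an uncrossed cut of $Y$.

Thus the elementary sets containing $p$ take at most one further atom from each copy, and the maximal ones take exactly one. ∎

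**Proof of Theorem 5.** Let $Y$ be an elementary set containing $p$, with $m\le\ell$ atoms. For each pair of disjoint nonempty sets that occurs as $(A\cap Y,B\cap Y)$, keep one rule. The kept rules form a witness.

A rule whose pair has $j$ atoms adds at most $r-j$ atoms to the fringe, and at most $2^j\binom mj$ pairs have $j$ atoms. So the size of the fringe is at most

$$r\sum_{j=2}^{r-1}2^j\binom mj\le r(m-1)\ell^{\,r-2}\sum_{j\ge2}\frac{2^j}{j!}\le5r\ell^{\,r-2}(m-1).$$

Apply Proposition 2 with $d=5r\ell^{r-2}$, noting that $e(d+1)+1\le15r\ell^{r-2}$. ∎

**Proof of Proposition 4.** Assume the first alternative, and let $Y$ be elementary and not a singleton. Erase the atoms outside $Y$ and the lists $F$, and drop the rules whose head becomes empty. The result is nondisjunctive, and $Y$ is elementary for it. By Proposition 3, $Y$ has a witness of at most $2(|Y|-1)$ rules. Each original rule that crosses a cut of $Y$ has at most $r-2$ atoms outside $Y$, which gives $d=2r-4$.

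For the second alternative, exchange all heads with their bodies. By the symmetry of (2), this preserves elementary sets, witnesses and fringes. ∎

### The Disjunctive Lower Bound

Fix $D\ge4$, and let

$$s=9^D,\qquad \kappa=\lfloor(6/5)^D\rfloor,\qquad M=6^Ds=54^D,\qquad k=4s-4 .$$

The *skeleton* is a complete $6$-ary tree of depth $D$. Its vertices are atoms, and its root is $p$.

Each leaf $v$ of the skeleton owns $s$ *groups* of $\kappa$ new atoms, called *satellites*. Its rules are $v\leftarrow z$ and $z\leftarrow v$ for each of its satellites $z$. There are $M$ groups in all. A *conflict* is a pair of distinct satellites from one group.

Each inner vertex $v$ owns a separate collection of atoms

$$t_0,\dots,t_k,\quad u_0,\dots,u_k,\quad y_1,\dots,y_k,\quad \hat y_1,\dots,\hat y_k,\quad\alpha,\ \beta .$$

Six of these, namely $t_0,u_0,t_k,u_k,\alpha,\beta$, are the children of $v$ in the skeleton. For any skeleton vertex $v$, let $T(v)$ be the set of atoms owned by $v$ or by its descendants. Note that $v\notin T(v)$.

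For each inner vertex, arrange $y_1,\dots,y_k$ as the non-root nodes of two full binary trees with $s$ leaves each, rooted at $\alpha$ and $\beta$. We call $\hat y$ the *copy* of $y$, and we put $\hat\alpha=\alpha$ and $\hat\beta=\beta$.

To every pair $(f,g)$ of a leaf of the $\alpha$-tree and a leaf of the $\beta$-tree, assign a conflict contained in $T(\alpha)$, so that every such conflict is used. This is possible because there is at least one such conflict, and there are at most $M\kappa^2\le(54\cdot1.44)^D\le s^2$.

The rules of an inner vertex $v$ are as follows.

- **(R1)** $v\leftarrow a$, for every atom $a$ owned by $v$.
- **(R2)** $\alpha;\beta\leftarrow v,\qquad u_0;u_k\leftarrow v,\qquad t_k\leftarrow\alpha,u_k,\qquad\beta\leftarrow u_0,u_k$.
- **(R3)** For $1\le i\le k$: $\quad t_{i-1}\leftarrow u_{i-1},t_i,\qquad u_{i-1}\leftarrow y_i,\qquad y_i\leftarrow t_i,\qquad u_i\leftarrow u_{i-1}$.
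- **(R4)** In the $\alpha$-tree: $\alpha;y\leftarrow\hat y$ for each non-root node $y$, and $\hat y\leftarrow y',y''$ for each node $y$ with children $y',y''$.
- **(R5)** In the $\beta$-tree: $\hat y\leftarrow\beta,y$ for each non-root node $y$, and $y';y''\leftarrow\hat y$ for each node $y$ with children $y',y''$.
- **(R6)** $\hat f\leftarrow\hat g,z$, for each pair $(f,g)$ and each of the two satellites $z$ in its conflict.

This program has width $3$.

**Lemma 1.** *Any set $Y$ consisting of all non-satellites and one satellite from each group is elementary.*

**Proof.** Suppose that a cut $(Z,W)$ of $Y$ is not crossed. We show that the atoms of $Y$ owned by a vertex $v$ lie on the same side as $v$. Then all of $Y$ lies on the side of $p$, a contradiction.

For a leaf the claim is clear, and for an inner vertex $v\in Z$ it follows from (R1). Let $v\in W$ be an inner vertex.

Suppose that $\alpha\in Z$. Then $\beta\in W$ by (R2). Descending the $\alpha$-tree by (R4), we reach a leaf $f$ with $\hat f\in Z$. Descending the $\beta$-tree by (R5), we reach a leaf $g$ with $\hat g\in W$. One satellite in the conflict of $(f,g)$ is missing from $Y$, and its rule (R6) crosses the cut. Hence $\alpha\in W$.

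If $u_k\in Z$, then $u_0\in Z$ by (R3), and the rule $u_0;u_k\leftarrow v$ crosses the cut. Hence $u_k\in W$, and $t_k\in W$ by (R2). By (R3), $t_i\in W$ implies in turn that $y_i$, $u_{i-1}$ and $t_{i-1}$ are in $W$. So all $t_i,u_i,y_i$ are in $W$, and so is $\beta$ by (R2).

The copies in the $\beta$-tree are now in $W$ by (R5). Those of non-leaf nodes of the $\alpha$-tree are in $W$ by (R4). Finally, each $\hat f$ is in $W$ by a rule (R6) whose satellite is missing from $Y$. ∎

**Lemma 2.** *If an elementary set $Y$ contains an inner vertex $v$ and its six children, then $Y$ contains no conflict from $T(\alpha)$.*

**Proof.** Suppose that $Y$ contains the conflict assigned to $(f,g)$. We will choose a set $Z_0$ of atoms owned by $v$ that includes a child of $v$. Let $Z$ consist of the atoms of $Y$ that lie in $Z_0$, or in $T(c)$ for a child $c\in Z_0$. Let $W=Y\setminus Z$. Since $v\in W$, this is a cut. We show that no rule crosses it.

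A rule of a proper descendant of $v$ has all its atoms in $\{c\}\cup T(c)$ for one child $c$, so those in $Y$ lie on one side. A rule of a vertex outside the subtree of $v$ has no head atom in $T(v)\supseteq Z$. The rules (R1) of $v$ have their head in $W$. It remains to check the rules (R2)–(R6) of $v$.

In Cases 1 and 2, $Z_0$ contains $\beta$ and all copies in the $\beta$-tree, but neither $\alpha$ nor any copy in the $\alpha$-tree. Each rule in (R4) or (R6) then has either $\alpha\in W$ in its head or no head atom in $Z$. Each rule in (R5) has either $\beta\in Z$ in its body or no body atom in $W$. So in these two cases only (R2) and (R3) need attention.

*Case 1: $u_j\notin Y$ for some $j$.* Then $0<j<k$. Let the remaining members of $Z_0$ be all $t_i,u_i,y_i$ with $i>j$. No rule in (R2) crosses, since $\alpha,u_0\in W$ and $u_k\in Z$. A rule in (R3) with its head in $Z$ has its body in $Z_0\cup\{u_j\}$, which is disjoint from $W$.

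*Case 2: all $u_i$ are in $Y$, but $t_j\notin Y$ or $y_j\notin Y$ for some $j$.* Then $1\le j\le k$. Let the remaining members of $Z_0$ be all $t_i,u_i$ with $i<j$ and all $y_i$ with $i\le j$. No rule in (R2) crosses, since $\alpha,u_k,t_k\in W$ and $u_0\in Z$.

Consider a rule in (R3) with its head in $Z$. If the head is $t_{i-1}$, the body contains $u_{i-1}\in Z$. The rule $y_j\leftarrow t_j$ has one of its two atoms outside $Y$. Every other such rule has its body in $Z_0$.

*Case 3: all $t_i,u_i,y_i$ are in $Y$.* Let $Z_0$ consist of:

- all $t_i$;
- the nodes of the $\alpha$-tree on the path from $\alpha$ to $f$, and their copies;
- the nodes of the $\beta$-tree off the path from $\beta$ to $g$, and their copies.

No rule in (R2) crosses, since $\beta,u_0\in W$ and $\alpha\in Z$. Each rule in (R3) has a head $u_i\in W$ or a body atom $t_i\in Z$.

No rule in (R4) or (R5) crosses either. Every node of the two binary trees is in $Y$, and its copy, if present, is on the same side. Moreover, a non-leaf node of the $\alpha$-tree in $Z$ has a child in $Z$, and a non-leaf node of the $\beta$-tree in $W$ has a child in $W$.

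A rule in (R6) with its head in $Z$ has the form $\hat f\leftarrow\hat h,z$. If $h=g$, then $z\in Y\cap T(\alpha)\subseteq Z$. If $h\ne g$, then neither $\hat h$ nor $z$ is in $W$. So this rule does not cross.

In every case $Y$ has an uncrossed cut, a contradiction. ∎

**Lemma 3.** *Every elementary set $Y$ has at most $6M$ atoms.*

**Proof.** Let $c$ be a skeleton vertex. A rule with a head atom in $T(c)$ has all its atoms in $\{c\}\cup T(c)$. So if $Y$ meets $T(c)$ without being contained in it, then $c\in Y$. Otherwise $Y\cap T(c)$ would not be outbound in $Y$.

Let $v^*$ be the lowest vertex with $Y\subseteq\{v^*\}\cup T(v^*)$. Call a leaf of the skeleton *crowded* if $Y$ contains a conflict among its satellites. Mark the vertices on the paths from $v^*$ to the crowded leaves.

By the first paragraph, every marked vertex other than $v^*$ is in $Y$. By Lemma 2, such a vertex cannot have six marked children. Thus at most $6\cdot5^{D-1}$ leaves are crowded, and the number of satellites in $Y$ is at most

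$$M+6\cdot5^{D-1}s\kappa\le2.2M .$$

The whole program has $1+(16s-12)(6^D-1)/5\le3.2M$ other atoms. ∎

**Proof of Theorem 6.** Choose the largest $D$ with $6\cdot54^D\le\ell$. Then $M>\ell/324$ and $\log\kappa=\Theta(\log\ell)$.

By Lemma 3, all elementary sets have at most $6M\le\ell$ atoms. By Lemma 1, at least $\kappa^M$ of them contain $p$. Each is contained in a maximal one, and a maximal one has at most $2^{6M}$ subsets. So $p$ lies in at least $(\kappa/64)^M=2^{\Omega(\ell\log\ell)}$ maximal elementary sets. ∎

### Listing

We use the following consequence of (Naor, Schulman and Srinivasan 1995). Given $n$ atoms and an integer $m$, one can construct in time $2^{O(m)}n^{O(1)}$ an *$m$-universal family* of sets of atoms. This means that, for all disjoint $Y,N$ with $|Y|+|N|\le m$, some member contains $Y$ and is disjoint from $N$.

**Proof of Theorem 4.** For each member $R$ of a $2b\ell$-universal family with $p\in R$, compute the block containing $p$. It is elementary by Proposition 3(a). If it has more than $\ell$ atoms, report this. Otherwise, test its subsets containing $p$ by inspecting their cuts, and record the elementary ones.

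Let $Y$ be elementary, with $p\in Y$ and $|Y|\le\ell$. By the proof of Theorem 2, it has a witness with at most $(2b-2)(\ell-1)$ fringe atoms. So some member $R$ isolates $Y$. By Proposition 3(b), $Y$ is recorded unless a report is made. ∎

**Proof of Proposition 5.** For (a), call a rule *admissible* if $A\cap C=\emptyset$ or $B\cap C=\emptyset$. For (b), with the uncrossed cut $(Z,W)$, call it admissible if $A\cap W=B\cap Z=\emptyset$. In either case, no admissible rule meets $C$ in both its head and its body. It suffices to find an ear with admissible rules and inner atoms in $Y$.

For every $V\subseteq Y\setminus C$, some admissible rule satisfies

$$\emptyset\ne A\cap Y\subseteq C\cup V,\qquad\emptyset\ne B\cap Y\subseteq Y\setminus V. \tag{3}$$

For (b), take a rule showing that $Z\cup V$ is outbound in $Y$. For (a), take one for $C\cup V$ if $V\ne Y\setminus C$, and one for $V$ otherwise.

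Starting with $V_0=\emptyset$, choose an admissible rule $\sigma_i$ satisfying (3) for $V_i$. If its body meets $C$, stop. Otherwise, form $V_{i+1}$ by adding to $V_i$ one of its body atoms in $Y$. The process stops at some rule $\sigma_m$.

Say that $\sigma_i$ *leads to* $\sigma_j$ if some atom of $Y\setminus C$ is in the body of $\sigma_i$ and in the head of $\sigma_j$. That atom is in $V_j\setminus V_i$, so $i<j$. If the head of $\sigma_j$ misses $C$, then it meets $V_j$, and some earlier rule leads to $\sigma_j$. Hence there is a chain of rules, each leading to the next, that starts with a head meeting $C$ and ends with $\sigma_m$.

Take a shortest such chain $\rho_0,\dots,\rho_k$, with linking atoms $v_1,\dots,v_k$. Admissibility gives $k\ge1$. Only the head of $\rho_0$ and the body of $\rho_k$ meet $C$.

If $v_h$ is in the head of $\rho_j$, then $\rho_{h-1}$ leads to $\rho_j$. This gives $j\ge h$ because indices increase, and $j\le h$ because the chain is shortest. In the same way, $v_h$ is in the body of $\rho_j$ only for $j=h-1$. So the linking atoms are distinct and the chain is an ear. ∎

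**Proof of Theorem 7.** Let $\tau=\ell^{2r}$ and $Q=4r\tau^2\ell^3$. A set of at most $\ell$ atoms has at most $\tau$ pairs of nonempty subsets of size at most $r$, and hence at most $\tau$ possible types. Call an ear *short* if it has at most $\ell$ inner atoms.

*Finding an ear.* The rules of a short ear have at most $2r\ell$ atoms in total. Suppose that we seek a short ear of $C$ of type $(S,T)$ with no inner atom in a given set $E$. For each member $R$ of a $2r\ell$-universal family, erase all atoms outside $C\cup(R\setminus E)$. Then look for a shortest path along rules that have become $S\leftarrow v$, $v\leftarrow v'$ or $v\leftarrow T$, with $v,v'\notin C$.

Such a path is an ear. If a suitable short ear exists, one is found when $R$ contains its inner atoms and avoids its other atoms outside $C$. This takes time $2^{O(r\ell)}\|\Pi\|^{O(1)}$.

*The algorithm.* Start with $C=\{p\}$. On visiting $C$, record it if it is elementary. If $|C|<\ell$, continue as follows.

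1. For each type, greedily collect short ears of $C$ with pairwise disjoint sets of inner atoms, until there are $Q$ of them or none can be added. Call the type *rich* if $Q$ are found.
2. If there is a rich type, and every uncrossed cut of $C$ is fitted by a rich type, report that $p$ lies in an elementary set of more than $\ell$ atoms, and halt.
3. Otherwise, visit $C\cup\{v\}$ for each inner atom $v$ of an ear collected for a type that is not rich.

There are at most $(\tau Q\ell+1)^\ell=2^{O(r\ell\log\ell)}$ visits, which gives the time bound.

*The list is complete.* Assume that no report is made. Let $Y$ be elementary with $p\in Y$ and $|Y|\le\ell$, and let $C$ be a visited proper subset of $Y$. Since the test in step 2 fails, Proposition 5 gives an ear with inner atoms in $Y$ whose type is not rich. This ear is short, so it shares an inner atom with an ear collected for its type. Step 3 therefore visits a larger subset of $Y$. By induction, $Y$ is visited.

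*A report is correct.* Choose at most $\tau$ rules that cross all those cuts of $C$ that are crossed at all, one for each relevant pair $(A\cap C,B\cap C)$. For each rich type, draw $\ell$ ears independently and uniformly from its collection.

Fix one draw. The chosen rules and the rules of the other drawn ears have at most $3r\tau\ell^2$ atoms. The fixed draw has an inner atom among them with probability at most $3r\tau\ell^2/Q$. There are at most $\tau\ell$ draws, so with probability at least $1/4$ this happens for none of them.

Take such an outcome, and let $U$ be $C$ together with all inner atoms drawn. Then $|U|>\ell$. Restricted to $U$, the rules of each drawn ear have the form in the definition of an ear, and the chosen rules have atoms only in $C$.

Consider a cut $(Z,W)$ of $U$. If it splits $C$, then either a chosen rule crosses it, or some drawn ear starts in $Z$ and ends in $W$. If $C\subseteq Z$, some drawn ear starts in $Z$ and has an inner atom in $W$. If $C\subseteq W$, some drawn ear has an inner atom in $Z$ and ends in $W$. On each of these ears, some rule passes from $Z$ to $W$ and so crosses the cut. Hence $U$ is elementary. ∎

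**Proof of Corollary 1 and its disjunctive version.** Let each atom lie in at most $N$ elementary sets. Then each atom occurs in at most $N$ antecedents. A rule contributes only to the formulas of sets that meet its head, so it contributes to at most $|A|N$ formulas. As $|A|$ is bounded, the total size is $O(N\|\Pi\|)$. Bound $N$ by Theorem 2 or 5, and apply Theorem 4 or 7 to each atom. ∎

## References

Allamigeon, X. 2014. On the complexity of strongly connected components in directed hypergraphs. *Algorithmica* 69. arXiv:1112.1444.

Cai, L.; Chan, S. M.; and Chan, S. O. 2006. Random separation: A new method for solving fixed-cardinality optimization problems. In *Proc. IWPEC*.

Fandinno, J., and Hecher, M. 2020. Treewidth-aware complexity in ASP: Not all positive cycles are equally hard. arXiv:2007.04620.

Fassetti, F., and Palopoli, L. 2010. On the complexity of identifying head-elementary-set-free programs. *Theory and Practice of Logic Programming* 10. arXiv:0905.3802.

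Gebser, M.; Lee, J.; and Lierler, Y. 2006. Elementary sets for logic programs. In *Proc. AAAI*. arXiv:2307.09168.

Gebser, M.; Lee, J.; and Lierler, Y. 2011. On elementary loops of logic programs. *Theory and Practice of Logic Programming* 11(6):953–988.

Gebser, M., and Schaub, T. 2005. Loops: Relevant or redundant? In *Proc. LPNMR*, 53–65.

Ji, J.; Wan, H.; and Xiao, P. 2015. On elementary loops and proper loops for disjunctive logic programs. In *Proc. AAAI*.

Ji, J.; Wan, H.; Xiao, P.; Huo, Z.; and Xiao, Z. 2014. Elementary loops revisited. In *Proc. AAAI*.

Lifschitz, V., and Razborov, A. 2006. Why are there so many loop formulas? *ACM Transactions on Computational Logic* 7.

Lin, F., and Zhao, Y. 2004. ASSAT: Computing answer sets of a logic program by SAT solvers. *Artificial Intelligence* 157.

Naor, M.; Schulman, L. J.; and Srinivasan, A. 1995. Splitters and near-optimal derandomization. In *Proc. FOCS*.

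Tuza, Zs. 1987. Inequalities for two set systems with prescribed intersections. *Graphs and Combinatorics* 3.
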